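# Spectral Landmarks on the Circle: Optimality of the Aliasing Formula for Wide Gaussian Kernels and the Limits of Even Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the spectral alignment $F(Z)$ of $m$ landmarks can be, and how evenly spaced a set must be to come close to that value. The setting is the Gaussian kernel of bandwidth $\ell$ on the circle, with the uniform measure and a leading eigenspace of odd dimension $s\le m$. Schreiber computed the value $F_{\rm equi}$ at equispaced landmarks and found numerical evidence that it is the minimum. We prove that $F\ge F_{\rm equi}$ whenever $m\ell^2\ge14$, with equality only for equispaced landmarks, and that $F\ge F_{\rm equi}/880$ at every bandwidth. Three further results, for fixed $\ell$ and $m\to\infty$, describe the near-minimizers. (i) If $m-s$ is fixed, the limit distributions of asymptotically optimal landmarks are exactly the probability measures whose Fourier coefficients of orders $1,\dots,m-s+3$ vanish. For $m=s$ the landmarks may therefore concentrate on four points. (ii) The largest gap that a near-minimizer can have is of order $1/(m-s+1)$. (iii) Near-minimizers are asymptotically equispaced when $m\ge2s$, but may contain arbitrarily close pairs when $m\le(2-\varepsilon)s$.

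## 1 Introduction

A Nyström approximation is built from the translates of a kernel at a set $Z$ of $m$ landmarks. When its purpose is to recover the leading $s$-dimensional eigenspace $V_s$, a natural measure of quality is the sum $F(Z)$ of the squared sines of the principal angles between $V_s$ and the span of the translates. Schreiber [1] studied this *spectral alignment* and reported that minimizing it produces evenly spaced landmarks. On the circle, [1] shows that equispaced landmarks are critical points and that they minimize an upper bound for $F$ when $m=s$. It also gives their value $F_{\rm equi}$ by an explicit aliasing formula.

These results leave two questions open. Can another landmark set beat the aliasing formula? And does a nearly minimal value of $F$ force even spacing? We study both for the Gaussian kernel of bandwidth $\ell$ and the uniform measure on the circle, with $s$ odd and $s\le m$.

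We begin with lower bounds. If $m\ell^2\ge14$, equispaced landmarks are the only global minimizers, for every odd $s\le m$ (Theorem 1). When $m>s$, the condition $m\ell^2\ge10$ is enough. At every bandwidth, no landmark set improves on the aliasing formula by more than an absolute constant factor (Theorem 6). We do not prove exact optimality for narrower kernels.

The second group of results concerns near-minimizers at a fixed bandwidth as $m\to\infty$. For $m=s$, the objective detects exactly three Fourier coefficients of the limiting landmark distribution, and each additional landmark adds one more (Theorem 10). In particular, landmarks that concentrate on the vertices of a square can attain $(1+O(1/m))\min F$, although their Nyström trace error is exponentially far from optimal. For general $m\ge s$, near-optimality excludes holes down to the scale $1/(m-s+1)$ and no further. It forces equispacing when $m\ge2s$, and the factor $2$ cannot be lowered (Theorem 11).

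## 2 Background and Related work

Wang and Zhang [2] proposed choosing sampling points by comparing the span of the translates with a Karhunen–Loève subspace. The functional $F$, its connection with tight sampling sets and the aliasing formula are taken from [1]. Belhadji, Bardenet and Chainais [3] computed the expected overlap of each eigenfunction with the landmark space under volume sampling, which gives upper bounds for $\min F$. We know of no earlier lower bound matching the aliasing formula for all $s\le m$, nor of a description of the near-minimizers.

Equispaced points solve several related problems. They minimize a large class of pair energies [4] and give the best quadrature rule on periodic Sobolev classes [5], although the latter can fail for other periodic classes [6]. Optimal sampling of periodic functions analytic in a strip is treated in [7]. The closest analogue of Theorem 1 is due to Faulhuber and Steinerberger [8], who proved that equispaced points maximize Gaussian polarization once their number is large relative to the bandwidth. Their objective is built from equal-weight sums of translates, whereas $F$ involves the inverse Gram matrix, which becomes singular as landmarks merge.

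We avoid that matrix by working with multiples of the polynomial that vanishes at the landmarks. This is a classical device in lower bounds for quadrature and in Turán's power sum method [9, Ch. 5]. The hierarchy of scales behind Section 5 is familiar from the flat limit of kernel interpolation [10, 11]. One construction uses polynomials of the para-orthogonal form introduced in [12].

### 2.1 Setting and conventions

Identify $\mathbb S^1$ with $\{|z|=1\}$, let $\mu$ be the uniform probability measure, and put $\alpha=\ell^{-2}$. Then

$$K(z,w)=e^{-|z-w|^2/2\ell^2}=\sum_{k\in\mathbb Z}\beta_k(z\bar w)^k,\qquad \beta_k=e^{-\alpha}I_{|k|}(\alpha).$$

The complexified reproducing kernel Hilbert space $\mathcal H$ has norm $\|f\|^2=\sum_k|\hat f(k)|^2/\beta_k$ and orthonormal basis $\psi_k=\sqrt{\beta_k}\,z^k$.

Throughout, $s=2M+1\le m$ and $m\ge2$, so that $V_s=\operatorname{span}\{\psi_k:|k|\le M\}$. A landmark set $Z=\{z_1,\dots,z_m\}$ consists of distinct points. The orthogonal complement of the span of its translates is $N_Z=\{f\in\mathcal H:f|_Z=0\}$. Writing $\Pi_Z^\perp$ for the projector onto $N_Z$, the spectral alignment is

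$$F(Z)=\sum_{|k|\le M}\|\Pi_Z^\perp\psi_k\|^2 .$$

We need two facts about the eigenvalues. Put $\sigma_k=\log(\beta_{k-1}/\beta_k)$. The bounds of Amos [13] for ratios of modified Bessel functions state that

$$\operatorname{arsinh}\frac{k-1/2}{\alpha}\le\sigma_k\le\operatorname{arsinh}\frac k\alpha\qquad(k\ge1).\tag{1}$$

Since $\sigma_{1-k}=-\sigma_k$, the sequence $\sigma_k$ increases on all of $\mathbb Z$. Hence $\beta_k$ decreases in $|k|$, and

$$k\mapsto\beta_{k+u}/\beta_k\ \text{ is nonincreasing on }\mathbb Z\text{ for each integer }u\ge0.\tag{2}$$

Second, the power series of $I_k$ gives, for $k\ge0$,

$$\beta_k=e^{-\alpha}\frac{(\alpha/2)^k}{k!}\,\xi_k,\qquad e^{\alpha}\ge\xi_0\ge\xi_1\ge\dots\ge1.\tag{3}$$

We abbreviate

$$n=\lceil m/2\rceil,\quad n'=\lfloor m/2\rfloor,\quad t=m-s+1,\quad q=\frac{1}{m\ell^2},\quad x=\frac{\beta_{m-M}}{\beta_M},\quad w_j=\frac{\beta_n}{\beta_{n-j}}\ \ (1\le j\le n').$$

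Then $M\le n-1$ and $m-M\ge n$. By (3), $\beta_k/\beta_{k-1}\le\alpha/(2k)$ for $k\ge1$, so

$$\beta_{k+1}\le q\beta_k\qquad(k\ge n-1).\tag{4}$$

In particular $w_j\le q$ and $x\le q$. If $m>s$, then $m-M\ge n+1$ and $x\le q^2$. For $0<j<m$ we write $\bar j=\min(j,m-j)$, and note that $|j-n'|\le n-\bar j$. All congruences and residue classes are modulo $m$.

### 2.2 The Node Polynomial and the Equispaced Projector

The *node polynomial* of $Z$ is

$$\omega(z)=\prod_{i=1}^m(1-z/z_i)=\sum_{j=0}^mc_jz^j .$$

Its roots lie on the circle, so $|c_{m-j}|=|c_j|$. Rotating $Z$ changes neither $F$ nor the $|c_j|$, and in estimating them we may assume $c_m=-1$. Thus

$$\omega=1-z^m+p,\qquad p=\sum_{0<j<m}c_jz^j,$$

and $Z$ is equispaced exactly when $p=0$.

Let $Z_0$ be the set of $m$th roots of unity, and put $\kappa_k=\sum_{a\equiv k}\beta_a$. The function $u_k=\sqrt{\beta_k}\,\kappa_k^{-1}\sum_{a\equiv k}\beta_az^a$ is a combination of the translates at $Z_0$ and agrees with $\psi_k$ there. It is therefore the projection of $\psi_k$ onto their span, and

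$$\langle f,u_k\rangle=\frac{\sqrt{\beta_k}}{\kappa_k}\sum_{a\equiv k}\hat f(a).\tag{5}$$

The residual $v_k=\psi_k-u_k\in N_{Z_0}$ has squared norm $b_k=1-\beta_k/\kappa_k$. The aliasing formula of [1] is $F_{\rm equi}=\sum_{|k|\le M}b_k$.

## 3 The Exact Lower Bound

Replacing $Z_0$ by $Z$ has two opposing effects. Part of the residual $v_k$ may now be captured, which lowers $F$, while part of $u_k$ is no longer captured, which raises it. We show that the second effect dominates for every $Z$, however far it lies from $Z_0$.

**Theorem 1 (Equispaced landmarks are the global minimizers).** *Suppose that $m\ell^2\ge14$, or that $m>s$ and $m\ell^2\ge10$. Then every set of $m$ landmarks satisfies*

$$\boxed{\,F(Z)\ge F_{\rm equi}\,}$$

*with equality if and only if $Z$ is equispaced.*

In the rest of this section $q\le1/10$.

### 3.1 Two Preliminary Estimates

**Lemma 2 (Size of the aliases).** *We have $\kappa_k\le\beta_k/(1-q)$ for $|k|\le M$, and $(1-q)x\le F_{\rm equi}\le2x/(1-q)$.*

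*Proof.* For $0<|k|\le M$, the numbers $|k+im|$ with $i\ne0$ are distinct and at least $n$. Hence $\kappa_k-\beta_k\le\beta_n/(1-q)\le q\beta_k/(1-q)$. The same bound holds for $k=0$, because $2\beta_{im}\le\beta_{im-1}+\beta_{im}$ for $i\ge1$ and $m-1\ge n$. This proves the first claim, and gives $F_{\rm equi}\ge\beta_{m-M}/\kappa_M\ge(1-q)x$.

The frequencies $|k|\le M$ lie in different classes, so

$$F_{\rm equi}\le\frac1{\beta_M}\sum_{|k|\le M}(\kappa_k-\beta_k)\le\frac1{\beta_M}\sum_{|a|\ge m-M}\beta_a\le\frac{2x}{1-q}.\qquad\square$$

To carry a function from $N_{Z_0}$ to $N_Z$, we divide it by $1-z^m$ and multiply by $\omega$. These two steps are measured by

$$\gamma_a=\min(\beta_a,\beta_{a+m}),\qquad\|g\|_*^2=\sum_a\frac{|\hat g(a)|^2}{\gamma_a},\qquad D=\sum_{0<j<m}|c_j|^2\frac{\beta_n}{\beta_{j-n'}}.$$

Note that $\gamma_a=\beta_{a+m}$ for $a\ge-n'$, and $\gamma_a=\beta_a$ otherwise.

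**Lemma 3 (Division and multiplication).**

*(i) Every $f\in N_{Z_0}$ equals $(1-z^m)g$ for a unique $g\in\mathcal H$, and $(1-q)\|g\|_*\le\|f\|$. If the frequencies of $f$ lie in one residue class, those of $g$ lie in the same class.*

*(ii) For all $a\in\mathbb Z$ and $0<j<m$, we have $\gamma_a\|z^ap\|^2\le D$ and $\gamma_a/\beta_{a+j}\le w_{\bar j}$.*

*Proof.* (i) The coefficients of $f$ sum to zero over each class, so we may define

$$\hat g(a)=\sum_{i\ge0}\hat f(a-im)=-\sum_{i\ge1}\hat f(a+im).$$

For $a\ge-n'$, the second expression, (4) and $m\ge2$ give

$$\frac{|\hat g(a)|}{\sqrt{\gamma_a}}\le\sum_{i\ge1}q^{\,i-1}\frac{|\hat f(a+im)|}{\sqrt{\beta_{a+im}}},$$

which involves only frequencies $\ge n$. For $a<-n'$, the first expression gives the analogous bound with frequencies $\le-n$. Applying the triangle inequality in $\ell^2$ to each range proves the norm estimate. Uniqueness follows from continuity.

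(ii) For $a\ge-n'$, (2) gives $\gamma_a/\beta_{a+j}\le\beta_n/\beta_{j-n'}\le w_{\bar j}$, and both claims follow. The substitution $(a,j)\mapsto(-m-a,\,m-j)$ preserves $\gamma_a$, $\beta_{a+j}$ and $|c_j|$, and covers the remaining $a$. $\square$

### 3.2 The Two Competing Effects

The increase and the possible decrease of $F$ are measured by the nonnegative numbers $G$ and $L$ with

$$G^2=\sum_{|k|\le M}\|\Pi_Z^\perp u_k\|^2,\qquad L^2=F_{\rm equi}\,\frac{D}{(1-q)^2+D}.$$

**Proposition 4 (Comparison with equispaced landmarks).** *If $L\le G$, then $\big|F(Z)-F_{\rm equi}-G^2\big|\le2GL$.*

*Proof.* Fix $|k|\le M$ and write $v_k=(1-z^m)g_k$ by Lemma 3. The frequencies of $g_k$ lie in the class of $k$. The polynomials $z^ap$ with $a\equiv k$ have disjoint sets of frequencies, none of them in that class. Hence $y_k=pg_k$ is orthogonal to $u_k$ and $v_k$, and

$$\|y_k\|^2=\sum_a|\hat g_k(a)|^2\|z^ap\|^2\le\frac{Db_k}{(1-q)^2}.$$

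The function $f_k=v_k+y_k=\omega g_k$ lies in $N_Z$ and is orthogonal to $u_k$. The distance $\Delta_k$ from $v_k$ to the line $\mathbb Cf_k$ satisfies

$$\Delta_k^2=\frac{b_k\|y_k\|^2}{b_k+\|y_k\|^2}\le\frac{b_kD}{(1-q)^2+D},\qquad\text{so}\qquad\Delta^2:=\sum_{|k|\le M}\Delta_k^2\le L^2.$$

Now $\Pi_Z^\perp v_k$ is the projection of $v_k$ onto $\mathbb Cf_k$ plus a vector $h_k\perp f_k$ with $\|h_k\|\le\Delta_k$. Since $\Pi_Z^\perp u_k$ is also orthogonal to $f_k$,

$$\|\Pi_Z^\perp\psi_k\|^2=b_k-\Delta_k^2+\|\Pi_Z^\perp u_k+h_k\|^2 .$$

Summing over $k$ and using $\Delta\le G$ gives

$$(G-\Delta)^2-\Delta^2\le F(Z)-F_{\rm equi}\le(G+\Delta)^2-\Delta^2.\qquad\square$$

It remains to bound $G$ from below, which we do by testing against shifts of the node polynomial. Put

$$\chi=1+\frac{\beta_n}{\beta_{n'}}\le2,\qquad\Gamma=\frac{G^2(\chi+D)}{(1-q)^2}.$$

**Lemma 5 (Control of the coefficients).** *We have*

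$$|c_j|^2\le\Gamma q^j/x\quad(1\le j<n-M),\qquad|c_j|^2\le\Gamma/w_j\quad(n-M\le j\le n').$$

*Moreover $xD\le\Gamma\big(x+\frac{2q^2}{1-q}\big)$, and $D\le\Gamma$ if $m=s$.*

*Proof.* For $a\ge-n'$ let $\phi=z^a\omega\in N_Z$. By (2) and Lemma 3,

$$\|\phi\|^2=\frac1{\beta_a}+\frac1{\beta_{a+m}}+\|z^ap\|^2\le\frac{\chi+D}{\beta_{a+m}}.\tag{6}$$

If $|k|\le M$ and $0<k-a<m$, then $k$ is the only frequency of $\phi$ in its class. So (5) and Lemma 2 give $|\langle\phi,u_k\rangle|^2\ge(1-q)^2|c_{k-a}|^2/\beta_k$. Since $\|\Pi_Z^\perp u_k\|\ge|\langle\phi,u_k\rangle|/\|\phi\|$, we obtain

$$\sum_{|k|\le M,\ 0<k-a<m}|c_{k-a}|^2\,\frac{\beta_{a+m}}{\beta_k}\le\Gamma.\tag{7}$$

For the first bound take $a=-M-j$ and $k=-M$, and use $\beta_{m-M}\le q^j\beta_{m-M-j}$. For the second take $a=-n'$ and $k=n-j$.

With $a=-n'$, the left side of (7) is the part of $D$ with $|j-n'|\le M$. Every other term of $D$ has $\bar j<n-M$ and weight at most $q$. By the first bound, these terms total at most $2q^2\Gamma/((1-q)x)$. If $m=s$, then $n-M=1$ and there are no such terms. $\square$

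*Proof of Theorem 1.* We combine Lemmas 2 and 5 with the inequality $\frac{\chi+D}{(1-q)^2+D}\le\frac{\chi}{(1-q)^2}$. If $m=s$, then $x\le q\le1/14$ and $\chi\le1+q$, so

$$L^2\le\frac{2q(1+q)}{(1-q)^5}\,G^2\le\frac29G^2 .$$

If $m>s$, then $x\le q^2$ and $q\le1/10$, so

$$L^2\le\frac{4q^2(3-q)}{(1-q)^6}\,G^2\le\frac29G^2 .$$

Since $2\sqrt{2/9}<0.95$, Proposition 4 yields

$$\tfrac1{20}G^2\le F(Z)-F_{\rm equi}\le2G^2.\tag{8}$$

If $F(Z)=F_{\rm equi}$, then $G=0$, and Lemma 5 gives $p=0$. $\square$

The theorem covers $(s,m,\ell)=(9,17,0.8)$, the one case in the exact-eigenspace circle table of [1] where no run reached equispacing. Equispaced landmarks are the true minimizers there, which confirms that the failure was numerical.

## 4 A Lower Bound at Every Bandwidth

For narrower kernels many frequencies contribute comparably to $F_{\rm equi}$, and a single shift of $\omega$ no longer suffices. We use a whole space of multiples of $\omega$ instead. Its dimension forces it to have mass at some frequency, and a shift moves that mass into $V_s$.

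**Theorem 6 (Optimality up to a constant).** *For every $\ell>0$, every odd $s\le m$ and every set of $m$ landmarks,*

$$\boxed{\,F(Z)\ge F_{\rm equi}/880\,}$$

*Proof.* By Theorem 1 we may assume $m<14\alpha$. Put $x_k=\beta_{m-|k|}/\beta_k$ and $X=\sum_{|k|\le M}x_k$. For $0\le k\le M$ and $i\ge1$, (2) shows that $\beta_{im\pm k}\le\beta_kx_k^{\,i}$. Hence $\kappa_k/\beta_k\le(1+x_k)/(1-x_k)$, so $b_k\le2x_k$ and $F_{\rm equi}\le2X$. It suffices to prove $F(Z)\ge X/440$.

*Step 1: choice of a degree.* Let $r\ge0$ be the smallest integer with $(2r+1)\sigma_{n+r+1}\ge1/4$. Put $N=n+r$ and $\sigma=\sigma_{N+1}$, so that

$$\sum_{i\ge0}e^{-i\sigma}\le1+1/\sigma\le8r+5 .$$

For $0\le k\le M$ write $k=n-1-i$. Then $x_k\le\beta_{n+i}/\beta_n\le\min(1,e^{-(i-r)\sigma})$, and therefore

$$X\le2(r+8r+5)\le10(2r+1).\tag{9}$$

We also claim that

$$\beta_{2N-k}\ge\beta_{m-k}/43\qquad(0\le k\le M).\tag{10}$$

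Indeed, $\beta_{m-k}/\beta_{2N-k}\le\exp((2r+1)\sigma_{2N})$. If $r\ge1$, then (1) and the concavity of $\operatorname{arsinh}$ give $\sigma_{2N}\le\frac83\sigma_N$. Minimality of $r$ gives $(2r-1)\sigma_N<1/4$, so the exponent is at most $2$. If $r=0$, then $2N/\alpha\le(m+1)/\alpha\le21$, and (1) gives $e^{\sigma_{2N}}\le43$.

*Step 2: shifting into the eigenspace.* Let $W$ consist of the functions in $N_Z$ with frequencies in $[-N,N]$. Let $\pi_j$ be the squared norm of the projection of $\psi_j$ onto $W$. Then

$$\sum_{|j|\le N}\pi_j=\dim W\ge2N+1-m\ge2r+1,\qquad\sum_{|j|\le M}\pi_j\le F(Z).$$

Complex conjugation preserves $W$ and $N_Z$, so $\pi_j$ and $\|\Pi_Z^\perp\psi_j\|$ are even in $j$.

Let $0\le k\le M<j\le N$, and choose a unit vector $f\in W$ with $|\hat f(j)|^2=\pi_j\beta_j$. The function $z^{k-j}f$ lies in $N_Z$ and has coefficient $\hat f(j)$ at frequency $k$. By (2), its squared norm is at most $\beta_N/\beta_{N+j-k}$. Using $\beta_j\ge\beta_N$ and (10), we get

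$$\|\Pi_Z^\perp\psi_k\|^2\ge\pi_j\frac{\beta_{N+j-k}}{\beta_k}\ge\pi_je^{(N-j)\sigma}\frac{\beta_{2N-k}}{\beta_k}\ge\pi_je^{(N-j)\sigma}\frac{x_k}{43}.$$

Summing over $|k|\le M$ gives $\pi_j\le43e^{-(N-j)\sigma}F(Z)/X$. Consequently, by (9),

$$2r+1\le F(Z)+86(8r+5)\frac{F(Z)}X\le440(2r+1)\frac{F(Z)}X.\qquad\square$$

**Remark 7 (Tightness alone is not enough).** No such bound holds for all invariant kernels with decreasing spectrum. Take $s=1$, $\beta_0=1$, $\beta_k=\varepsilon<1$ for $1\le|k|\le m$, and $\beta_k=0$ otherwise. Then $F_{\rm equi}=2\varepsilon/(1+2\varepsilon)$. For a regular $(m+1)$-gon with one vertex removed, approximating $\psi_0$ by the average of the translates gives $F\le2\varepsilon/m$. A small perturbation makes the spectrum positive and strictly decreasing while keeping a ratio of order $m$.

## 5 Unevenly Spaced Near-Minimizers

From now on $\ell$ is fixed and $m$ is large, so that $\min F=F_{\rm equi}$. We describe near-minimizers through the power sums $S_j=\sum_iz_i^{-j}$, which determine the node polynomial by

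$$\omega(z)=\exp\Big(-\sum_{j\ge1}\frac{S_j}{j}z^j\Big),\qquad|z|<1.\tag{11}$$

The set $Z$ is a *$(k-1)$-design* if $S_1=\dots=S_{k-1}=0$. Any disjoint union of regular polygons, each with at least $k$ vertices, is such a design.

### 5.1 Necessary and Sufficient Conditions

**Lemma 8 (Coefficients of near-minimizers).** *Fix $\ell>0$ and $A\ge1$, and let $m$ be sufficiently large in terms of them. If $F(Z)\le(1+\delta)F_{\rm equi}$ with $0\le\delta\le A$, then $D\le1$ and*

$$|c_j|^2\le150\,\delta q^j\quad(1\le j<n-M),\qquad|c_j|^2\le150\,\delta x/w_j\quad(n-M\le j\le n').$$

*Proof.* By (8) and Lemma 2, $\Gamma\le40(1-q)^{-3}\delta x(2+D)\le50\,\delta x(2+D)$. Lemma 5 then gives $D/(2+D)\le50A(q+3q^2)$, which tends to zero. Hence $D\le1$ and $\Gamma\le150\,\delta x$, and Lemma 5 gives the claim. $\square$

In the other direction, a design whose strength slightly exceeds $t=m-s+1$ is nearly optimal, with no assumption on the separation of its points.

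**Proposition 9 (Designs are nearly optimal).** *Fix $\ell>0$ and let $m$ be sufficiently large in terms of $\ell$. If $k\ge3$ and $Z$ is a $(k-1)$-design, then*

$$\frac{F(Z)}{F_{\rm equi}}\le1+400\,m^2e^{2t}(eq)^{k-t}.$$

The proof is in Appendix A.

### 5.2 Limit Distributions

Call a sequence of landmark sets *asymptotically optimal* if $F(Z)/F_{\rm equi}\to1$. Write $\hat\nu(j)=\int z^{-j}\,d\nu$. The power function is $P_Z(z)=\|\Pi_Z^\perp K(\cdot,z)\|$, and $\int P_Z^2\,d\mu$ is the Nyström trace error.

**Theorem 10 (Limit distributions of near-minimizers).** *Fix $\ell>0$ and an integer $d\ge0$. Let $m=s+d$, with $s\to\infty$ through odd integers. A probability measure $\nu$ is the weak limit of the empirical measures of an asymptotically optimal sequence if and only if*

$$\boxed{\,\hat\nu(1)=\hat\nu(2)=\dots=\hat\nu(d+3)=0\,}$$

*In that case the sequence can be chosen with $F(Z)/F_{\rm equi}=1+O(1/m)$. If $\nu\ne\mu$, there is $c>0$ such that every asymptotically optimal sequence with limit $\nu$ eventually satisfies*

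$$\int P_Z^2\,d\mu\ge e^{cm}\int P_{Z_0}^2\,d\mu .$$

*Proof. Necessity.* Here $t=d+1$ is fixed. By (3), $x=O(m^{-t})$ and $1/w_j=O(m^j)$ for each fixed $j$. Lemma 8 with $\delta\to0$ gives

$$c_j=o(1)\ \ (1\le j\le t),\qquad c_{t+1}=o(m^{1/2}),\qquad c_{t+2}=o(m).$$

Newton's identities $S_j=-jc_j-\sum_{0<i<j}c_iS_{j-i}$ give the same three estimates for the power sums. Hence $S_j/m\to0$ for $1\le j\le t+2=d+3$.

*Sufficiency.* Put $k=d+4=t+3$. By Proposition 9, every $(k-1)$-design has $F/F_{\rm equi}=1+O(1/m)$. It is therefore enough to construct such designs with limit $\nu$.

Let $B=\lfloor\sqrt m\rfloor$ and $m'=m-2kB$. Regard $\nu$ as a measure on $[0,2\pi)$ and take its quantiles at the levels $(i-\frac12)/m'$. Move each by at most $1/m$ to make them distinct. Since $z^{-j}$ has total variation $2\pi j$, the power sums $S_j'$ of these points satisfy $|S_j'-m'\hat\nu(j)|\le8j$. Thus their empirical measures tend to $\nu$, and $S'_j=O(1)$ for $1\le j<k$.

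We cancel these sums with $B$ blocks of $2k$ points. Let $E$ be the Taylor polynomial of degree $k-1$ of

$$\exp\Big(\sum_{0<j<k}\frac{S_j'}{jB}z^j\Big),$$

and put $E^*(z)=z^{2k}\overline{E(1/\bar z)}$. As $E\to1$, it eventually has no zeros in the closed disc. Then $E^*/E$ is a Blaschke product of degree $2k$. For each $|\lambda|=1$, the polynomial $E-\lambda E^*$ therefore has $2k$ distinct zeros on the circle, and different $\lambda$ give disjoint zero sets.

Since $E^*$ is divisible by $z^k$, (11) shows that each zero set has power sums $-S_j'/B$ for $1\le j<k$. Choose $B$ of these sets that avoid the first $m'$ points. The union of all the points is a $(k-1)$-design of size $m$. Only $O(\sqrt m)$ points were added, so the limit is still $\nu$.

*Trace error.* Every $\phi\in N_Z$ satisfies $|\phi(z)|\le P_Z(z)\|\phi\|$. Taking $\phi=z^{-n'}\omega$ and using (6) with $D\le1$ gives

$$\int P_Z^2\,d\mu\ge\tfrac13\beta_n\|\omega\|_{L^2(\mu)}^2 .$$

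For equispaced landmarks, the frequencies $|a|<n$ lie in different classes, so

$$\int P_{Z_0}^2\,d\mu=\sum_a\beta_ab_a\le\sum_{|a|<n}(\kappa_a-\beta_a)+\sum_{|a|\ge n}\beta_a\le2\sum_{|a|\ge n}\beta_a\le5\beta_n .$$

The function $H(z)=\int\log|1-z/\zeta|\,d\nu(\zeta)$ is harmonic in the open disc and vanishes at $0$. If $\nu\ne\mu$ it is nonconstant, so $H(z_*)>0$ for some $|z_*|<1$. For the unrotated sets, $m^{-1}\log|\omega(z_*)|\to H(z_*)$. Since $\|\omega\|_{L^2(\mu)}^2\ge(1-|z_*|^2)|\omega(z_*)|^2$, the claim follows. $\square$

The uniform measure on a regular $(d+4)$-gon satisfies the condition of the theorem. No measure supported on fewer points does, because the node polynomial of its support would integrate both to $0$ and to $1$. For $m=s$, four clusters therefore suffice for asymptotic optimality and three do not.

### 5.3 The Oversampling Threshold

We now allow $m-s$ to grow. Distances are measured in arc length.

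**Theorem 11 (Gaps and the threshold $m=2s$).** *Fix $\ell>0$, $A\ge1$ and $0<\varepsilon\le1$. There is a constant $C$ such that the following hold for all sufficiently large $m$ and all odd $s\le m$.*

*(i) If $F(Z)\le AF_{\rm equi}$, then every gap of $Z$ is at most $20/(m-s+1)$. Some $Z$ with $F(Z)\le(1+C/m)F_{\rm equi}$ has a gap of at least $0.4/(m-s+1)$.*

*(ii) If $m\ge2s$ and $F(Z)\le AF_{\rm equi}$, then the landmarks can be matched with the vertices of a regular $m$-gon so that each lies within $Cm^{-3/2}$ of its vertex.*

*(iii) If $m\le(2-\varepsilon)s$, then there are sets with $F(Z)\le(1+m^{-\varepsilon m/5})F_{\rm equi}$ whose minimum separation is arbitrarily small.*

*Proof.* (i) Put $J=n-M-1$, so that $J+1\ge t/2$. Lemma 8 gives $\sum_{1\le j\le J}|c_j|=O(m^{-1/2})$. Expanding $\log\omega$ in (11) yields

$$\sum_{j=1}^J\frac{|S_j|}j\le-\log\Big(1-\sum_{j=1}^J|c_j|\Big)=o(1).$$

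The Erdős–Turán inequality [9, Ch. 1] states that every arc $I$ satisfies

$$\Big|\#(Z\cap I)-\frac{m|I|}{2\pi}\Big|\le\frac m{J+1}+3\sum_{j=1}^J\frac{|S_j|}j .$$

The right side is at most $3m/t$ for large $m$. An empty arc therefore has length at most $6\pi/t<20/t$.

For the example put $k=2t+3\le5t$. If $m<2k$, equispaced landmarks already have gaps larger than $\pi/(5t)$. Otherwise write $m=ak+k'$ with $k\le k'<2k$. Let $Z$ be a disjoint union of $a$ nearly coincident regular $k$-gons and one regular $k'$-gon. It lies in fewer than $3k$ arbitrarily short arcs, so it has a gap of at least $2\pi/(3k)\ge0.4/t$. By Proposition 9,

$$F(Z)/F_{\rm equi}-1\le400\,m^2(e^3q)^t(eq)^3=O(1/m).$$

(ii) Now $n'\ge2M+1$. For $1\le j\le n'$, (3) and (4) give

$$\frac x{w_j}\le\frac{\beta_{m-M}\beta_0}{\beta_M\beta_n}\le q^{\,n'-2M}\frac{\beta_{n+M}\beta_0}{\beta_M\beta_n}\le e^\alpha q^{\,n'-2M}\binom{n+M}{M}^{-1}\le e^\alpha2^{-(n'-M)}\le e^\alpha2^{-m/4}.$$

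Lemma 8 then shows that $\eta:=\sum_{0<j<m}|c_j|=O(m^{-1/2})$. We may assume $0<\eta\le1/8$.

For $\zeta\in Z_0$ substitute $z=\zeta e^{\mathrm iy/m}$ with complex $y$. On the circle $|y|=4\eta$,

$$|1-z^m|=|1-e^{\mathrm iy}|\ge0.7|y|>\eta e^{|y|}\ge|p(z)|.$$

By Rouché's theorem, $\omega$ has a zero with $|y|<4\eta$. This zero is a landmark within $4\eta/m$ of $\zeta$, and different $\zeta$ give different landmarks.

(iii) Let $Z$ be a disjoint union of a regular $n'$-gon and a regular $n$-gon, rotated so that two vertices are as close as desired. This is an $(n'-1)$-design, and $n'-t\ge s-(m+3)/2\ge\varepsilon m/4-2$. Proposition 9 gives

$$F(Z)/F_{\rm equi}-1\le400\,m^2e^{2m}(e\alpha/m)^{\varepsilon m/4-2}\le m^{-\varepsilon m/5}$$

for large $m$. $\square$

Part (iii) marks two limits of the approach in [1]. For $m=s$, the sets constructed there have eigenfunction sampling matrices arbitrarily close to singular. The upper bound for $F$ in terms of the smallest singular value therefore has no matching lower bound. Also, for $m\le(2-\varepsilon)s$ and large $m$, no fixed tolerance on the value of $F$ can certify even spacing, even if the tolerance is relative and the arithmetic is exact. By part (ii), taking $m\ge2s$ removes this obstruction.

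## References

[1] J. Schreiber. Spectral landmarks: alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336, 2026.

[2] R. Wang and H. Zhang. Optimal sampling points in reproducing kernel Hilbert spaces. arXiv:1207.5871, 2012.

[3] A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *Proc. ICML*, 2020.

[4] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20 (2007), 99–148.

[5] A. A. Zhensykbaev. Monosplines of minimal norm and the best quadrature formulae. *Russian Math. Surveys* 36:4 (1981).

[6] K. I. Oskolkov. On the optimality of the quadrature formula with equidistant nodes on classes of periodic functions. *Dokl. Akad. Nauk SSSR* 249 (1979), 49–52.

[7] K. Yu. Osipenko and K. Wilderotter. Optimal information for approximating periodic analytic functions. *Math. Comp.* 66 (1997), 1579–1592.

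[8] M. Faulhuber and S. Steinerberger. Maximal polarization for periodic configurations on the real line. arXiv:2305.01532, 2023.

[9] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. CBMS 84, Amer. Math. Soc., 1994.

[10] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43 (2002), 413–422.

[11] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42 (2021), 17–57.

[12] W. B. Jones, O. Njåstad and W. J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.* 21 (1989), 113–152.

[13] D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28 (1974), 239–251.

## A Proof of the Design Bound

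### A.1 An Upper Bound in Terms of the Coefficients

**Lemma 12.** *If $q\le1/14$ and $\sum_{j=1}^{n'}|c_j|\sqrt{w_j}\le1/5$, then*

$$F(Z)-F_{\rm equi}\le150\sum_{j=1}^{n'}j\,|c_j|^2w_j .$$

*Proof.* The functions $\omega g$, with $g$ a Laurent polynomial, are dense in $N_Z$. To see this, approximate $f\in N_Z$ by Laurent polynomials and subtract their Lagrange interpolants on $Z$, which tend to zero.

For such $g$, Lemma 3 gives $\|pg\|\le\frac25\|g\|_*$ and $\|(1-z^m)g\|\ge(1-q)\|g\|_*$. Hence $\|\omega g\|\ge\frac12\|g\|_*$. By (5),

$$\langle\omega g,u_k\rangle=\frac{\sqrt{\beta_k}}{\kappa_k}\sum_{0<j<m}c_j\sum_{a\equiv k-j}\hat g(a).$$

Applying Cauchy–Schwarz and taking the supremum over $g$, we obtain

$$\|\Pi_Z^\perp u_k\|^2\le\frac4{\beta_k}\sum_{0<j<m}|c_j|^2\sum_{a\equiv k-j}\gamma_a .$$

For $|k|\le M$, the distance from $k-j$ to $m\mathbb Z$ is at most $\min(|k|+\bar j,\ m-|k|-\bar j)$. So for $a\equiv k-j$, the index in $\gamma_a=\beta_{\max(|a|,|a+m|)}$ is at least

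$$R(|k|,\bar j):=\max(|k|+\bar j,\ m-|k|-\bar j)\ge n .$$

Each index occurs at most twice, so by (4) the inner sum is at most $2\beta_{R(|k|,\bar j)}/(1-q)$. Grouping $k$ with $-k$ and $j$ with $m-j$ gives

$$G^2\le\frac{32}{1-q}\sum_{j=1}^{n'}|c_j|^2\sum_{k=0}^{n-1}\frac{\beta_{R(k,j)}}{\beta_k}.$$

The $j$ terms with $k\ge n-j$ are each at most $\beta_{k+j}/\beta_k\le w_j$, by (2). The term with $k=n-j-i$, where $i\ge1$, is at most $\beta_{n'+i}/\beta_{n-j}\le q^{\,i-1}w_j$. The sum over $k$ is therefore at most $(j+\frac1{1-q})w_j\le2.1\,jw_j$. This gives $G^2\le75\sum_jj|c_j|^2w_j$, and (8) completes the proof. $\square$

### A.2 Proof of Proposition 9

Put $\rho=\sqrt{eq}$. The geometric mean of the $j$ largest numbers in $\{1,\dots,n\}$ is at least $(n!)^{1/n}\ge n/e$. Hence (3) gives

$$w_j\le\Big(\frac{e\alpha}{2n}\Big)^j\le\rho^{2j}.$$

For a $(k-1)$-design, (11) and $|S_j|\le m$ show that $|c_j|$ is at most the $j$th Taylor coefficient of $\exp(m\sum_{i\ge k}z^i/i)$. Evaluating this majorant and its derivative at $\rho$, we get

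$$\sum_{j\ge1}|c_j|\rho^j\le e^\theta-1,\qquad\sum_{j\ge1}j|c_j|\rho^j\le\theta e^\theta,\qquad\text{where }\theta=\frac{m\rho^k}{1-\rho}.$$

Since $\theta=O(m^{-1/2})$ uniformly in $k\ge3$, Lemma 12 applies for large $m$ and gives

$$F(Z)-F_{\rm equi}\le150(\theta e^\theta)^2\le300\,m^2(eq)^k .$$

Finally, (1) gives $e^{\sigma_i}\le2/q+1\le e/q$ for $1\le i\le m$. Thus $x=\beta_{M+t}/\beta_M\ge(q/e)^t$, and Lemma 2 gives $F_{\rm equi}\ge(1-q)(q/e)^t$. Dividing the two estimates proves the proposition. $\square$
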